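# A Universal Competitive Ratio for Expected Transmission Time with Energy Harvesting under I.I.D. or Reversible Markov Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting source with an unlimited battery must send a given amount of data over a slotted fading channel as quickly as possible. The energy arrivals are arbitrary but do not depend on the fades. The source sees the current channel and knows no statistics. It is compared, in expected transmission time, with an offline algorithm that knows all future arrivals and fades. We analyze a memoryless rule: water-fill at a level equal to the remaining energy divided by the remaining data. The rule is 9-competitive for every i.i.d. fading law. It is 338-competitive whenever the channel is a function of a stationary reversible Markov chain, however slowly the chain mixes. Reversibility cannot be dropped: on general stationary finite-state Markov channels no online algorithm has a bounded ratio, even with known statistics. With $1+\varepsilon$ times the energy, $0<\varepsilon\le1$, the same rule has ratio at most $4\lceil\log_2(1/\varepsilon)\rceil+6$ on every stationary channel.

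## I. Introduction

A source that lives on harvested energy cannot count on further arrivals. If it spends too much on the first part of a file, it may never deliver the rest. Vaze [1] showed that on a static Gaussian channel this uncertainty costs at most a factor of two. His lazy algorithm, which plans as if no more energy will come, finishes within twice the time of the optimal offline schedule of [2]. The bound is universal, in that no system parameter appears in it.

We ask whether a universal bound survives fading. An offline schedule can save energy in a rare strong slot and spend the saving in weak slots, including weak slots that come *before* the strong one. An online source does not know whether the strong slot will come. Nor can it wait for the offline schedule to finish and then repeat it, because the fades will be different.

In prior work, the factor two was extended, with a matching lower bound, to links whose receiver also harvests [3]. A factor $2+\delta$ was obtained for acyclic networks [4]. These results assume static channels. With fading, transmission time has been minimized offline [5], [6]. Online work on fading has mainly treated throughput or energy under a fixed deadline, using known statistics [5], [7], [8], [9]. For throughput with arbitrary fades and arrivals, the best ratio equals the number of slots [10].

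Results on prophet inequalities for minimization are also discouraging. For buying one item at i.i.d. prices, the ratio of expected online cost to expected offline cost is unbounded [11]. It stays unbounded if the buyer gets any fixed multiple of the offline horizon [12]. To our knowledge, no universal ratio for transmission time was known even for i.i.d. fading with a known law.

**Definition 1.** An *online* algorithm chooses the power in slot $t$ from the energy arrivals and channel states of slots $1,\dots,t$. The *optimal offline* algorithm $O$ knows both sequences in full and minimizes the transmission time on each realization. We write $\mathcal T_A$ for the transmission time of algorithm $A$.

**Definition 2.** An online algorithm $A$ is *$r$-competitive* on a class of channels if
$$\mathbb E\,\mathcal T_A\le r\,\mathbb E\,\mathcal T_O$$
for every channel in the class, every file size, and every fixed sequence of energy arrivals.

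Our algorithm, WF, uses only the stored energy $\hat E_t$, the remaining data $\hat B_t$ in nats, and the current channel. On a Gaussian channel with gain $h_t$ it transmits
$$P_t=\left(\frac{\hat E_t}{\hat B_t}-\frac1{h_t}\right)^+,\tag{1}$$
or less if less completes the file. Our contributions, all for an unlimited battery, are as follows.

- No online algorithm has a bounded ratio on stationary finite-state Markov channels, even if it knows the chain and all the energy is present at the start (Theorem 1).
- WF is 9-competitive on i.i.d. channels (Theorem 2).
- WF is 338-competitive on channels driven by a stationary reversible Markov chain (Theorem 3). This class includes Gauss–Markov Rayleigh and Rician fading with any coherence time.
- With $1+\varepsilon$ times the energy of $O$, where $0<\varepsilon\le1$, WF has ratio at most $4\lceil\log_2(1/\varepsilon)\rceil+6$ on every stationary channel (Theorem 4).
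- On a $K$-user Gaussian multiple-access channel with i.i.d. or stationary reversible Markov gains, uncoordinated users running WF are each within $O(K)$ of any coordinated offline schedule (Theorem 5).

We do not claim that the constants are optimal.

## II. System Model

Time is divided into unit slots $t=1,2,\dots$. The source holds $B>0$ nats at the start. Energy $E_t\ge0$ arrives at the beginning of slot $t$ and is stored without loss. The sequence $(E_t)$ is fixed and unknown. By conditioning, our upper bounds also hold for random arrivals that are independent of the channel.

The channel state $(X_t)_{t\in\mathbb Z}$ is a stationary process on a standard Borel space. Spending energy $P$ in slot $t$ delivers $R_t(P)=R(X_t,P)$ nats, where $R$ is measurable. Each $R(x,\cdot)$ is continuous, concave and nondecreasing, with $R(x,0)=0$ and $R(x,P)/P\to0$ as $P\to\infty$. The source learns $R_t$ at the beginning of slot $t$. The *Gaussian channel* is the case $R_t(P)=\ln(1+h_tP)$ with $h_t=h(X_t)\ge0$.

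Powers must satisfy energy neutrality: $\sum_{s\le t}P_s\le\sum_{s\le t}E_s$ for all $t$. The transmission time is the least integer $T$ with $\sum_{t\le T}R_t(P_t)\ge B$, and is infinite if there is none.

We call the channel *i.i.d.* if $(X_t)$ is i.i.d. We call it *reversible* if $(X_t)$ is a stationary Markov chain and $(X_0,X_1)$ has the same law as $(X_1,X_0)$. The gain process itself need not be Markov.

## III. Lower Bound on the Competitive Ratio

We first show that stationarity alone is not enough. In the channel below, the source can finish quickly only by overspending in weak slots and recovering the loss in a later strong slot. Occasionally that strong slot fails to appear.

**Theorem 1.** *For every $r$ there are a file size $B$ and a Gaussian channel driven by a stationary irreducible finite-state Markov chain with the following property. With the single energy arrival $E_1=B$, we have $\mathbb E\mathcal T_O<\infty$, and every online algorithm satisfies $\mathbb E\mathcal T_A\ge r\,\mathbb E\mathcal T_O$. The algorithm may be randomized, may know the chain and the arrivals, and may observe the state.*

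*Proof.* Fix a large integer $L$, and let $q=1-1/L$, $m=\lfloor(L-1)\ln L\rfloor$ and $J=m+L$. Note that $q^{-i}\le L$ for $i\le m$, and that $q^L\ge1/4$.

Let $Y_j$ be the number of independent trials, each succeeding with probability $q$, needed to see $j$ consecutive successes. Then $\mathbb EY_j=L(q^{-j}-1)$. Choose $M\ge16L$ so large that
$$\mathbb E\min\{Y_j,\;M/(8L)\}\ge \tfrac L2(q^{-j}-1),\qquad 1\le j\le J.\tag{2}$$
Choose $B\ge1$ with $L\ln(1+eB)\le B/2$. Put $s_j=M^{j-J}/e$ and $v_j=s_j/(2B)$, and let $g_j\in(1,e]$ solve $\ln g_j-1+1/g_j=s_j$.

The channel runs in rounds of $n=N+1$ slots, with $N\ge1$ chosen below. Each round has a stage $j\in\{1,\dots,J\}$.

- Its first $N$ slots are *ordinary* and have gain $1/(1+v_j)$.
- Independently with probability $q$ the round *pays*, and its last slot has gain $g_j$. Otherwise it *fails*, and its last slot has gain $0$.
- A paying round of stage $j<J$ is followed by stage $j+1$. Every other round is followed by stage 1.

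The state records the stage, the position in the round and, in the last slot only, whether the round pays. The stationary weight of stage $i$ is proportional to $q^{i-1}$. Hence slot 1 is an ordinary slot of stage $i$ with probability at least $q^{i-1}/(2L)$.

Define the *debt* of an algorithm as energy spent minus nats sent. Since $E_1=B$, the debt is at most zero at completion. Sending $x$ nats in ordinary slots of stage $j$ adds at least $v_jx$ to the debt. A paying slot of stage $j$ lowers it by at most $\max_P[\ln(1+g_jP)-P]=s_j$.

*Offline cost.* In a paying round of stage $j$, send $\ln g_j$ nats in the last slot, which lowers the debt by $s_j$. Spread the rest evenly over the ordinary slots. As $N\to\infty$, the debt from these slots tends to a limit of at most $v_jB=s_j/2$. Fix $N$ so that it is at most $s_j$ for every $j$. Any complete paying round then suffices for $O$, so
$$\mathbb E\mathcal T_O\le n+n/q\le3n.$$

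*Online cost.* Fix the random choices of $A$, and let it be silent after finishing. Condition on slot 1 being a given ordinary slot of stage $i\le m$. We claim that the conditional mean of $\mathcal T_A$ is at least $n(q^{-i}-1)/8$. Consider the path on which the current round and the next $L-1$ rounds all pay.

Case 1: $A$ does not finish in these rounds. The path has probability at least $1/4$, so the mean is at least $n(L-1)/4$. This proves the claim, since $q^{-i}\le L$.

Case 2: $A$ finishes in these rounds. The paying slots carry at most $L\ln(1+eB)\le B/2$ nats. So in some round, of stage $j\ge i$, the ordinary slots carry at least $B/(2L)$ nats. Just before the last slot of that round, the debt is at least
$$\frac{s_j}{4L}-\sum_{l<j}s_l\;\ge\;\frac{s_j}{4L}-\frac{2s_j}{M}\;\ge\;\frac{s_j}{8L}.$$
In particular, $A$ has not yet finished.

With probability $q^{j-i}/L\ge1/(4L)$, the earlier rounds pay and this round fails. Being online, $A$ has then incurred the same debt, and the channel returns to stage 1. The number of further rounds until a round of stage $j$ pays is distributed as $Y_j$. Each round before that one lowers the debt by at most $s_j/M$. Thus $A$ needs at least $\min\{Y_j,M/(8L)\}$ further rounds. By (2), the mean is at least $n(q^{-j}-1)/8$, which proves the claim.

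Summing over the initial stage gives
$$\mathbb E\mathcal T_A\ge\sum_{i=1}^m\frac{q^{i-1}}{2L}\cdot\frac{n(q^{-i}-1)}8\ge\frac{n(m-L)}{16L}.$$
The ratio is at least $(m-L)/(48L)$, which tends to infinity with $L$. ∎

*Discussion:* In this channel the available savings $s_j$ grow over long runs of rounds, so past savings do not cover the present expense. The next section shows that such growth is the only way to keep WF from finishing while the offline algorithm has repeated chances to do so.

## IV. Upper Bound on the Competitive Ratio

For $w\ge0$ define
$$\phi_t(w)=\max_{P\ge0}\,[\,wR_t(P)-P\,].$$
This is the energy that slot $t$ can save against a budget of $w$ per nat. The function $\phi_t$ is finite, convex and nondecreasing, with $\phi_t(0)=0$. Let $p_t(w)$ be the largest maximizer. By the standard formula for the derivative of a maximum, the right derivative of $\phi_t$ is $\phi_t'(w)=R_t(p_t(w))$. It is nondecreasing and right-continuous. For an interval $I$ of slots, write $\Phi_I=\sum_{t\in I}\phi_t$.

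**Water-Filling Online Algorithm (WF):** In slot $t$, let $\hat E_t$ be the stored energy including $E_t$, and let $\hat B_t>0$ be the remaining data. Set the *level* $w_t=\hat E_t/\hat B_t$. If $R_t(p_t(w_t))<\hat B_t$, transmit $p_t(w_t)$. Otherwise transmit the least power that completes the file.

On the Gaussian channel this is (1). The idea of steering by the remaining energy and data comes from the lazy algorithm of [1]. That algorithm sets the *average* energy per nat equal to $w_t$, whereas WF sets the *marginal* energy per nat equal to $w_t$. WF therefore saves energy, and the savings raise its level.

Throughout, let $\mu_n=(E_1+\dots+E_n)/B$.

**Lemma 1.** *WF satisfies energy neutrality. Until it finishes, $w_t$ is nondecreasing and $w_t\ge\mu_t$. If it has not finished by the end of $I=[a,b]$, then it sends at least $\Phi_I'(w_a)$ nats in $I$, and*
$$w_{b+1}\ge w_a+\Phi_I(w_a)/B.\tag{3}$$

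*Proof.* The concave function $w_tR_t(P)-P$ is nonnegative at $0$ and at $p_t(w_t)$, and hence between them. So $P_t\le w_tR_t(P_t)\le w_t\hat B_t=\hat E_t$.

If slot $t$ does not complete the file, then $P_t=w_tR_t(P_t)-\phi_t(w_t)$. Therefore
$$w_{t+1}=w_t+\frac{\phi_t(w_t)+E_{t+1}}{\hat B_{t+1}}\ge w_t+\frac{\phi_t(w_t)+E_{t+1}}{B}.$$
The claims follow from $w_1=\mu_1$ and the monotonicity of $\phi_t$ and $\phi_t'$. ∎

Call an interval $I$ *$\mu$-good* if
$$\Phi_I(w)\ge(w-\mu)B\quad\text{for all }w\ge\mu.$$
Goodness is preserved when $I$ is enlarged or $\mu$ is increased. The *saving* of $I$ is $S(I)=\Phi_I(\mu)$, where $\mu$ will be clear from context.

**Lemma 2.** *Let $\mu\ge\mu_n$. If $\mathcal T_O\le n$, then $[1,\mathcal T_O]$ is $\mu$-good. Hence any fixed interval of $n$ slots fails to be $\mu$-good with probability at most $\Pr(\mathcal T_O>n)$.*

*Proof.* For the offline powers,
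$$\Phi_{[1,\mathcal T_O]}(w)\ge\sum_{t\le\mathcal T_O}[wR_t(P_t)-P_t]\ge wB-\mu B.$$
The second statement follows by stationarity. ∎

The next lemma says that WF makes progress in a good interval unless that interval's saving is large compared with the earlier savings.

**Lemma 3.** *Let $\mu=\mu_n$, and let $I$ be a $\mu$-good interval with first slot $a\ge n$. Suppose that $S(I)\le\theta\,S([n,a-1])$ for some $\theta\in[0,1]$. If WF has not finished by the end of $I$, then it sends at least $(1-\theta)B$ nats in $I$.*

*Proof.* Put $Y=S([n,a-1])$. Lemma 1 gives $w_a\ge\mu+Y/B$. For $y>Y/B$, convexity and goodness give
$$\Phi_I'(\mu+y)\ge\frac{\Phi_I(\mu+y)-\Phi_I(\mu)}y\ge B-\frac{\theta Y}y\ge(1-\theta)B.$$
By right-continuity this also holds at $y=Y/B$. So $\Phi_I'(w_a)\ge(1-\theta)B$, and Lemma 1 applies. ∎

In the proofs below we may assume $\mathbb E\mathcal T_O<\infty$.

**Theorem 2.** *WF is 9-competitive on i.i.d. channels.*

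*Proof.* For real $u\ge0$, let $F(u)=\Pr(\mathcal T_O\le u)$ and $G(u)=\mathbb E\min\{\mathcal T_O,u\}$. Fix an integer $n$ with $F(n)>0$, and put $\mu=\mu_n$.

*Length of a good interval.* Let $\tau$ be the least $t$ for which $[1,t]$ is $\mu$-good. By Lemma 2, $\Pr(\tau\le n)\ge F(n)$ and $\min\{\tau,n\}\le\min\{\mathcal T_O,n\}$. An interval that is not good has no good subinterval, so independence gives
$$\Pr(\tau>jn+i)\le\Pr(\tau>n)^j\Pr(\tau>i).$$
Summing over $j\ge0$ and $0\le i<n$ yields $\mathbb E\tau\le G(n)/F(n)$.

*Number of good intervals needed.* Starting at slot $n$, cut time into consecutive intervals $I_1,I_2,\dots$, ending each one as soon as it is good. The pairs $(|I_j|,S(I_j))$ are i.i.d., and $|I_j|$ is distributed as $\tau$.

Order the intervals by saving, and break ties with independent uniform labels. Call $I_j$ *low* if at least two earlier intervals rank above it. A low interval satisfies the hypothesis of Lemma 3 with $\theta=1/2$. So WF finishes by the end of the second low interval, whose index we denote by $N$.

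The relative ranks of an i.i.d. sequence without ties are independent and uniform. The events that $I_j$ is low, for $j\ge3$, are therefore independent with probabilities $1-2/j$. For $k\ge1$,
$$\Pr(N>k)=\Big(\prod_{j=3}^k\frac2j\Big)\Big(1+\sum_{j=3}^k\frac{j-2}2\Big)=\frac{2^{k-1}}{k!}\Big(1+\frac{(k-1)(k-2)}4\Big).$$
Summing gives $\mathbb EN=(3e^2+1)/4<6$. Since $N$ is a stopping time for the labelled intervals, Wald's identity gives
$$\Theta:=\mathbb E\mathcal T_{WF}\le n-1+6\,G(n)/F(n).\tag{4}$$

*Removing the choice of $n$.* By (4), $\Theta$ is finite and $F(u)(\Theta-u)\le6G(u)$ for every $u\in[0,\Theta)$. Indeed, take $n=\lfloor u\rfloor$ if $F(u)>0$, and otherwise there is nothing to prove. Since $G'=1-F$ almost everywhere,
$$\frac{d}{du}\,\frac{G(u)}{(\Theta-u)^6}\ge\frac1{(\Theta-u)^6}.$$
Integrating from $0$ to $0.3\,\Theta$ gives
$$\mathbb E\mathcal T_O\ge G(0.3\,\Theta)\ge\frac{0.7-0.7^6}5\,\Theta>\frac\Theta9.\qquad∎$$

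When the channel has memory, successive savings are no longer exchangeable. Waiting for the chain to mix would put the mixing time into the ratio. We use instead the fact that, given the present state of a reversible chain, its past and future are independent and identically distributed. That reversibility limits drift is a familiar principle, used for example in the theory of Markov type [13].

We also need a classical fact: the Volterra operator on $L^2[0,1]$ has norm $2/\pi$ [14]. Equivalently,
$$\iint_{0\le u\le v\le1}f(u)g(v)\,du\,dv\le\frac2\pi\,\|f\|_2\|g\|_2.\tag{5}$$

**Lemma 4.** *Let $(X_t)$ be a stationary reversible Markov chain and $\sigma$ a real measurable function of the state. For an integer $\ell\ge1$, put $t_j=j(\ell+1)$ and*
$$W_j=(X_{t_{j-1}},\dots,X_{t_j}),\qquad S_j=\sum_{t_{j-1}<t<t_j}\sigma(X_t).$$
*For every measurable set $D$ and every $k\ge2$,*
$$\Pr(W_1\in D,\ W_k\in D,\ S_1<S_2<\dots<S_k)\le(2/\pi)^{k-1}\Pr(W_1\in D).$$

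*Proof.* The sequence $(W_j)$ is a stationary Markov chain. Let $\nu$ be its marginal law, and define an operator on $L^2(\nu)$ by
$$(Vg)(W_1)=\mathbb E\big[\mathbf 1\{S_1<S_2\}\,g(W_2)\mid W_1\big].$$
The probability in the lemma equals $\langle\mathbf 1_D,V^{k-1}\mathbf 1_D\rangle$. It therefore suffices to prove $\|V\|\le2/\pi$.

Condition on $X_{t_1}=x$. By the Markov property, $W_1$ and $W_2$ are independent. By reversibility, $W_1$ read backwards has the law of $W_2$. So $S_1$ and $S_2$ have a common conditional distribution function $F_x$. With independent uniform variables $\xi_1,\xi_2$, set
$$U_i=F_x(S_i-)+\xi_i\big(F_x(S_i)-F_x(S_i-)\big).$$
Given $x$, the pairs $(W_i,U_i)$ are independent and each $U_i$ is uniform on $[0,1]$. Moreover, $S_1<S_2$ implies $U_1\le U_2$.

For nonnegative $f,g\in L^2(\nu)$, apply (5) to $\mathbb E[f(W_1)\mid x,U_1=u]$ and $\mathbb E[g(W_2)\mid x,U_2=v]$. With Jensen's inequality, this gives
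$$\mathbb E\big[f(W_1)g(W_2)\mathbf 1\{S_1<S_2\}\mid x\big]\le\frac2\pi\sqrt{\mathbb E[f(W_1)^2\mid x]\;\mathbb E[g(W_2)^2\mid x]}.$$
Averaging over $x$ and using Cauchy–Schwarz gives $\langle f,Vg\rangle\le(2/\pi)\|f\|\|g\|$. Signed functions are handled by taking absolute values. ∎

The factor $\Pr(W_1\in D)$ is essential. It lets us bound the probability of a long delay by a small multiple of the probability of a shorter one.

**Theorem 3.** *WF is 338-competitive on channels driven by a stationary reversible Markov chain.*

*Proof.* Call an interval *$\mu$-stalled* if it does **not** contain three disjoint intervals $I_0,I_1,I_2$, in this order, such that $I_1$ and $I_2$ are $\mu$-good and
$$S(I_1)+S(I_2)\le S(I_0).$$
This property depends only on the channel within the interval, and it passes to subintervals. Let $a_\mu(m)$ be the probability that an interval of $m$ slots is $\mu$-stalled. It is nonincreasing in $m$. For $n\ge1$, define
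$$\alpha_n=\sup_{\mu\ge\mu_n}a_\mu(2n),\qquad\beta_n=\sup_{\mu\ge\mu_n}a_\mu(14n+6).$$

*Step 1: WF is late only on stalled intervals.* Take $\mu=\mu_n$, and suppose that $[n,15n+5]$ contains such a triple. Choose $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2\le1$ and $S(I_i)\le\theta_iS(I_0)$. If WF had not finished by the end of $I_2$, Lemma 3 would show that it had sent at least $(2-\theta_1-\theta_2)B\ge B$ nats, a contradiction. Hence $\Pr(\mathcal T_{WF}>15n+5)\le\beta_n$, and
$$\mathbb E\mathcal T_{WF}\le20+15\sum_{n\ge1}\beta_n.\tag{6}$$

*Step 2: a recursion between time scales.* Fix $\mu\ge\mu_n$. Split $[1,14n+6]$ into seven blocks of $2n$ slots, separated by single slots. By Lemma 2, the twelve halves of blocks $2,\dots,7$ are all $\mu$-good, except with probability at most $12\Pr(\mathcal T_O>n)$.

Suppose that they are all good and that the whole interval is stalled. Then the savings of the seven blocks increase strictly, since otherwise some block and the two halves of the next would form a triple. The first and last blocks are also stalled.

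Apply Lemma 4 with $k=7$, $\ell=2n$ and $\sigma(X_t)=\phi_t(\mu)$. Let $D$ be the set of paths whose interior slots form a stalled interval. Since $(2/\pi)^6<1/15$,
$$a_\mu(14n+6)\le\tfrac1{15}\,a_\mu(2n)+12\Pr(\mathcal T_O>n).$$
Taking suprema over $\mu\ge\mu_n$,
$$\beta_n\le\tfrac1{15}\,\alpha_n+12\Pr(\mathcal T_O>n).\tag{7}$$

*Step 3: summation.* If $m\ge7n+3$, then $2m\ge14n+6$ and $\mu_m\ge\mu_n$, so $\alpha_m\le\beta_n$. Bounding $\alpha_1,\dots,\alpha_9$ by one, we get for every finite $M$
$$\sum_{m=1}^M\alpha_m\le9+7\sum_{n=1}^M\beta_n.$$
Also, $\sum_{n\ge1}\Pr(\mathcal T_O>n)=\mathbb E\mathcal T_O-1$. Summing (7) therefore gives
$$\frac8{15}\sum_{n=1}^M\beta_n\le\frac35+12\,(\mathbb E\mathcal T_O-1).$$
Let $M\to\infty$ and substitute in (6):
$$\mathbb E\mathcal T_{WF}\le37+337.5\,(\mathbb E\mathcal T_O-1)\le338\,\mathbb E\mathcal T_O.\qquad∎$$

Theorem 1 rules out such a bound for all stationary channels. A small energy margin restores one.

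**Theorem 4.** *Let $0<\varepsilon\le1$ and $d=\lceil\log_2(1/\varepsilon)\rceil$. If WF receives energies $(1+\varepsilon)E_t$ while $O$ receives $E_t$, then on every stationary channel*
$$\mathbb E\mathcal T_{WF}\le(4d+6)\,\mathbb E\mathcal T_O.$$

*Proof.* Fix $n\ge1$, and let $\mu=\mu_n$ refer to the energies of $O$. Suppose that $\mu>0$. If WF reaches slot $n$, then $w_n\ge(1+\varepsilon)\mu$.

By (3), each subsequent $\mu$-good interval either completes the file or at least doubles $w-\mu$. After $d$ disjoint good intervals, the level satisfies $w\ge2\mu$. Each further good interval completes the file or carries at least
$$\Phi_I'(w)\ge\Phi_I(w)/w\ge(1-\mu/w)B\ge B/2$$
nats. So $d+2$ disjoint good intervals suffice.

Take $2d+2$ consecutive intervals of $n$ slots, starting at slot $n$. If WF has not finished by their end, at least half of them are not good. Lemma 2 and Markov's inequality give
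$$\Pr\big(\mathcal T_{WF}>(2d+3)n\big)\le2\Pr(\mathcal T_O>n).$$
This is trivial when $n=0$ or $\mu_n=0$. Summing over $n\ge0$ and multiplying by $2d+3$ proves the theorem. ∎

*Discussion:* Theorems 2–4 concern the same algorithm. It does not need to know the channel class or $\varepsilon$, and it never estimates the offline time. The good intervals and their savings appear only in the analysis.

## V. Examples

The first example shows that the direct extension of the lazy algorithm fails even under i.i.d. fading. That extension assumes that no energy will arrive and that the current gain will persist. It chooses $P>0$ with $P/\ln(1+h_tP)=w_t$, and is silent if there is no such $P$.

Let $B\ge2$ be an integer, and let $E_1=B$ be the only arrival. Let $h_t=e$ with probability $B^{-2}$, and $h_t=1$ otherwise. The lazy level stays at 1. The algorithm is silent at gain 1 and sends fewer than 2 nats at gain $e$. Its expected time is therefore at least $B^3/2$.

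The offline algorithm can send one nat in the first slot of gain $e$, using energy $1-1/e$. It can spread the rest over $3B^2$ other slots. Since $e^x-1\le x+x^2$ on $[0,1]$, these slots use at most $B-1+1/3$, and the total is below $B$. Hence $\mathbb E\mathcal T_O\le4B^2$. The lazy ratio is at least $B/8$, whereas WF has ratio at most 9.

The second example is Gauss–Markov fading. Let
$$g_{t+1}=\rho g_t+\sqrt{1-\rho^2}\,z_t,\qquad h_t=|c+g_t|^2,$$
where $-1<\rho<1$, the $z_t$ are i.i.d. standard complex Gaussians, and $(g_t)$ is stationary. This is Rayleigh fading for $c=0$ and Rician fading otherwise. The pair $(g_0,g_1)$ is exchangeable, so Theorem 3 holds uniformly as $\rho\to1$.

*Discussion:* Stationary birth–death chains, including the Gilbert–Elliott model, are reversible. So are products of independent reversible chains, such as fast fading combined with Gauss–Markov shadowing. The multi-antenna rate $\max_{Q\succeq0,\ \operatorname{tr}Q\le P}\ln\det(I+H_tQH_t^*)$ meets the assumptions of Section II. Other stationary models, such as Clarke's, are covered by Theorem 4.

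## VI. Gaussian Multiple-Access Channel

Let $K\ge2$ users share one receiver. User $i$ has $B_i$ nats, its own energy arrivals, and gains $h_{i,t}$. The gains may be correlated across users. In each slot the rates must satisfy
$$\sum_{i\in U}R_i\le\ln\Big(1+\sum_{i\in U}h_{i,t}P_i\Big)\quad\text{for every set }U\text{ of users}.$$
Each user knows $K$ and observes only its own gain and battery.

As in [1], we use the midpoint rates of [15],
$$R_{i,t}(P)=\tfrac1K\ln(1+Kh_{i,t}P).$$
They satisfy every constraint, by Jensen's inequality with the users outside $U$ assigned zero power. Each user runs WF with its own rate function.

Let $\mathcal T_i^*$ be the offline time of user $i$ when it has the channel to itself. No schedule, even a coordinated offline one, finishes user $i$ earlier.

**Theorem 5.** *If the channel of user $i$ is i.i.d., its expected time under WF is at most $9(4K-2)\,\mathbb E\mathcal T_i^*$. If its channel is driven by a stationary reversible Markov chain, the same holds with 338 in place of 9.*

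*Proof.* Let $\mathcal T_i'$ be the offline time with the midpoint rate function. By Theorems 2 and 3, it suffices to show that $\mathbb E\mathcal T_i'\le(4K-2)\mathbb E\mathcal T_i^*$.

Take $2K-2$ consecutive intervals of $n$ slots after slot $n$. Call one *usable* if user $i$, alone on the channel, could send $B_i$ nats in it using the energy harvested by slot $n$. By stationarity, each is unusable with probability at most $\Pr(\mathcal T_i^*>n)$.

Dividing the powers in a usable interval by $K$ sends $B_i/K$ nats at the midpoint rate, using at most a $1/K$ share of that energy. So $K$ usable intervals suffice. If there are fewer, at least half of the intervals are unusable. Markov's inequality gives
$$\Pr\big(\mathcal T_i'>(2K-1)n\big)\le2\Pr(\mathcal T_i^*>n).$$
Summing over $n\ge0$ and multiplying by $2K-1$ completes the proof. ∎

*Discussion:* Linear growth in $K$ is unavoidable against the benchmark $\mathcal T_i^*$. Take unit gains, $B_i=1$, and a single initial arrival $e-1$ for each user, so that $\mathcal T_i^*=1$. If $j$ users finish by slot $T$, then $j\le T\ln(1+j(e-1)/T)$, which forces $T\ge j$. The average completion time is thus at least $(K+1)/2$ for every schedule.

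## VII. Conclusions

A universal competitive ratio for expected transmission time survives fading when the channel is i.i.d. or is driven by a stationary reversible Markov chain. One memoryless water-filling rule attains such a ratio without knowing any statistics. For general stationary Markov channels no algorithm does, although an energy margin $\varepsilon$ gives a ratio logarithmic in $1/\varepsilon$.

The best constants remain open. So does the question of whether a universal ratio holds, without an energy margin, for Gaussian fading with an arbitrary Doppler spectrum.
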